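# Zero-Forcing after Blind Pilot Decontamination: The Exact Large-System SINR and Its Jump at Bulk Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind pilot decontamination projects the received signal onto its dominant singular vectors. It is designed so that the eigenvalue bulks of signal and interference are disjoint. We ask what happens to an individual user when the bulks meet. Channels and data are iid Gaussian and the noise power is fixed. Users, antennas and symbols grow proportionally, with fewer users than antennas or symbols. We find the limiting signal-to-interference-and-noise ratio (SINR) of zero-forcing in the projected channel, everywhere except on the separation threshold itself. If the projected channel is known and the bulks are separated, the limit $\gamma$ follows from a linear fixed-point equation, and it stays bounded away from zero as the gap closes. Beyond the threshold, the limit is zero for every user. With $\tau$ blocks of contaminated pilots (random pilots, or one reused block at equal interference powers), the two limits are $(\tau\gamma-1)^+/(\tau+1)$ and zero.

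**Index Terms.** Massive MIMO, pilot contamination, principal component analysis, random matrices, free probability, Toeplitz operators.

## I. Introduction

In [1], pilot reuse in neighboring cells was found to limit massive MIMO systems that estimate their channels linearly. The eigenvectors of the sample covariance matrix offer a way around this limit [2], [3]. Müller, Cottatellucci and Vehkaperä [3] project the received block onto as many dominant singular vectors as the cell has users. They then estimate the small square channel that remains. Their analysis concerns eigenvalues: it gives approximate conditions under which the signal bulk separates from the interference bulk. Their simulations show large gains below that threshold and a loss against linear estimation for very strong interference.

A user, however, depends on eigenvectors. Since the projected channel is square, the receiver has no spare dimension. It is not clear that a narrow gap keeps this channel invertible, nor that a slight overlap of the bulks does much harm. Is bulk separation a threshold for the users at all?

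The analyses known to us leave this open. Later work combines the projection with angular information or with the pilots [4], [5]. Large-system SINRs are known for linear channel estimation [6], and for a semi-blind receiver whose SINR involves one or two estimated projectors [7]. Separation of eigenvalue clusters in a product model like ours is treated in [8].

On the eigenvector side, signal spaces of bounded dimension are well understood [9], [10]. In Gaussian noise, their overlap with the true space vanishes continuously at the threshold. For proportional dimension, mean overlaps are given in [11], and the singular values of the overlap matrix are studied perturbatively in [12]. Zero-forcing depends on the *inverse* of the overlap matrix, which mean overlaps do not determine.

We answer the question for Gaussian channels and data in the large-system regime of [3], with fewer users than antennas or symbols. We compute the zero-forcing SINR on both sides of the threshold. With a known projected channel, it stays bounded away from zero up to the point where the bulks touch, and it is zero beyond that point. Thus an arbitrarily slight overlap defeats every user. We also find the exact cost of estimating the projected channel from contaminated pilots.

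Section II gives the system model and Section III the receiver. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. System Model

A base station with $R$ antennas serves $T$ users and is disturbed by $L\ge1$ cells of $T$ users each. Let $K=(L+1)T$. After division by $\sqrt{RC}$, a block of $C$ data symbols is received as
$$
\mathbf Y=\mathbf G\mathbf D^{1/2}\mathbf X+\mathbf W,\qquad \mathbf G\mathbf D^{1/2}=[\mathbf H\,|\,\mathbf H_{\rm I}]. \tag{1}
$$
The matrices $\mathbf G\in\mathbb C^{R\times K}$, $\mathbf X\in\mathbb C^{K\times C}$ and $\mathbf W\in\mathbb C^{R\times C}$ are independent. Their entries are iid circular Gaussian with variances $1/R$, $1/C$ and $W/(RC)$. The matrix $\mathbf D={\rm diag}(P,\dots,P,I_1,\dots,I_{LT})$ holds the received powers, and $\mathbf H$ consists of the first $T$ columns.

Throughout, $T\to\infty$ while $L$, $P$, $W>0$ and the loads
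$$
a=\frac TR,\qquad b=\frac TC,\qquad (L+1)\max\{a,b\}<1 \tag{2}
$$
are fixed. In the notation of [3], $a=\alpha$ and $b=\alpha/\kappa$. The empirical distribution of the $I_k$ converges to ${\rm P}_I$. The support of ${\rm P}_I$ contains all $I_k$ and has end points $0<I_-\le I_+<P$. We set $\nu=\delta_P+L\,{\rm P}_I$.

## III. The Receiver

Let $\mathbf S\in\mathbb C^{R\times T}$ hold the $T$ dominant left singular vectors of $\mathbf Y$. In a separate training phase, the users of interest send orthogonal pilots of length $\tau T$. The least-squares estimate of the projected channel $\mathbf S^\dagger\mathbf H$ is $\mathbf S^\dagger\hat{\mathbf H}$, with
$$
\hat{\mathbf H}=\mathbf H+\mathbf H_{\rm I}\boldsymbol\Theta+\mathbf N. \tag{3}
$$
Here $\mathbf N$ is iid Gaussian with variance $W/(R\tau T)$, and $\boldsymbol\Theta\in\mathbb C^{LT\times T}$ holds the pilot cross-correlations. All results refer to any one of three cases.

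- *Random pilots.* The interferers send iid Gaussian pilots and $\tau\ge1$ is fixed. Then $\boldsymbol\Theta$ is iid Gaussian with variance $1/(\tau T)$.
- *Reused pilots.* All cells send the same pilots, $\tau=1$, and $I_k=I$ for all $k$. Then $\boldsymbol\Theta$ is a stack of identity matrices. By unitary invariance of the interfering channels and data, we may and do replace it by $\sqrt L$ times a Haar isometry.
- *Known projected channel.* Here $\boldsymbol\Theta$ and $\mathbf N$ vanish, and we write $\tau=\infty$.

In each case $\boldsymbol\Theta$ is bi-unitarily invariant and asymptotically bounded, with ${\rm tr}\,\boldsymbol\Theta\boldsymbol\Theta^\dagger/(LT)\to1/\tau$. Moreover, $\|\mathbf N\|\to0$ and $\|\mathbf W\|\to0$.

The zero-forcing filter $\mathbf c^\dagger$ of user $k\le T$ is row $k$ of $(\mathbf S^\dagger\hat{\mathbf H})^{-1}\mathbf S^\dagger$, which exists almost surely. With $\mathbf h_j$ denoting the columns of $[\mathbf H|\mathbf H_{\rm I}]$, let
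$$
{\rm SINR}=\frac{|\mathbf c^\dagger\mathbf h_k|^2}{\sum_{j\ne k}|\mathbf c^\dagger\mathbf h_j|^2+W\|\mathbf c\|^2/R}. \tag{4}
$$
As usual, this is the SINR for symbols independent of the filter. Its law does not depend on $k$.

## IV. Performance Analysis

### A. Bulk Separation

Define
$$
\varphi(\omega)=\int\frac{t^2\,{\rm d}\nu(t)}{|\omega-t|^2},\qquad \chi(\omega)=\int\frac{t|\omega|\,{\rm d}\nu(t)}{|\omega-t|^2}. \tag{5}
$$
Let $\varrho(\omega)$ be the spectral radius of
$$
\begin{bmatrix}a\varphi&a\chi\\ b\chi&b\varphi\end{bmatrix}, \tag{6}
$$
and let $\varrho_*=\inf_{I_+<\omega<P}\varrho(\omega)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf Y\mathbf Y^\dagger$, and let $\mu=\lim T^{-1}\sum_{i\le K}\delta_{\lambda_i}$.

**Proposition 1.** *If $\varrho_*<1$, then $\liminf(\lambda_T-\lambda_{T+1})>0$ almost surely. If $\varrho_*>1$, then $\mu$ has positive density at the point $\lambda_*$ with $\mu((\lambda_*,\infty))=1$.*

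Appendix A proves this by applying the theory of sample covariance matrices twice, as was done in [8]. The criterion is symmetric in $R$ and $C$. It is also monotone in the interference powers, so equal powers are the worst case for separation, as asserted in [3].

For $I_k=I$, the ratio $\chi/\varphi$ lies between $I/P$ and $P/I$. Hence $\varrho_*$ is within a factor $P/I$ of
$$
(a+b)\min_\omega\varphi=\Big(\frac TR+\frac TC\Big)\frac{(P^{2/3}+L^{1/3}I^{2/3})^3}{(P-I)^2}. \tag{7}
$$

### B. Separated Bulks

Fix $\omega\in(I_+,P)$ with $\varrho(\omega)<1$. In (8)–(10), powers are measured in units of $\omega$, so that $I_+<1<P$. Let $\mathsf Z$ be the right shift on $\ell^2(\mathbb N_0)$. Put $\mathsf s_t=(1,t,t^2,\dots)^{\rm T}$, $\mathsf s=\mathsf s_{1/P}$, and
$$
\Gamma_t=t(1-t\mathsf Z^\dagger)^{-1}\ \ (t<1),\qquad \Gamma_P=-\mathsf Z(1-\mathsf Z/P)^{-1},\qquad \Psi_t=\mathsf Z^\dagger\Gamma_t. \tag{8}
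$$
Consider the linear equations
$$
\begin{aligned}
\mathsf U&=\mathsf s\mathsf s^\dagger+\int\Big(a\,\Psi_t\mathsf U\Psi_t^\dagger+\frac bt\,\Gamma_t\mathsf V\Gamma_t^\dagger\Big){\rm d}\nu(t),\\
\mathsf V&=\frac{\mathsf s\mathsf s^\dagger}P+\int\Psi_t\Big(\frac at\,\mathsf U+b\,\mathsf V\Big)\Psi_t^\dagger\,{\rm d}\nu(t),
\end{aligned}\tag{9}
$$
and define
$$
\frac1\gamma=\frac LP\int\mathsf s_t^\dagger\,(at\,\mathsf U+bt^2\,\mathsf V)\,\mathsf s_t\;{\rm dP}_I(t). \tag{10}
$$

**Theorem 1.** *Let $\varrho_*<1$. Then (9) has a unique Hermitian trace-class solution, and iteration converges to it geometrically with ratio at most $\varrho(\omega)$. The least singular value of $\mathbf S^\dagger\mathbf H$ almost surely stays bounded away from zero. For every user,*
$$
{\rm SINR}\to\frac{(\tau\gamma-1)^+}{\tau+1}\qquad\text{in probability}, \tag{11}
$$
*where the limit means $\gamma$ for $\tau=\infty$.*

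The proof is in Appendices B and E. In particular, $\gamma$ does not depend on the choice of $\omega$. The following bounds, stated in the original units, are proved in Appendix C.

**Theorem 2.** *For every $\omega\in(I_+,P)$ with $\varrho(\omega)<1$,*
$$
\gamma\ \ge\ \frac{I_-(P^2-\omega^2)}{P\,\omega\,(\omega-I_-)}\ \ge\ \frac{2I_-\sqrt{\max\{a,b\}}}{P-I_-}. \tag{12}
$$
*Moreover, with $\varphi_0=L\int\frac{t^2}{(P-t)^2}{\rm dP}_I$ and $\chi_0=L\int\frac{tP}{(P-t)^2}{\rm dP}_I$,*
$$
1+\frac1\gamma\ \ge\ \frac{1-a\varphi_0+a\chi_0}{(1-a\varphi_0)(1-b\varphi_0)-ab\chi_0^2}. \tag{13}
$$

The last bound in (12) does not involve the width of the gap. By (13), some interference survives the projection at every positive load. For fixed powers and small loads, the first iterate of (9) gives $1/\gamma=a\chi_0+b\varphi_0+O((a+b)^2)$.

### C. Merged Bulks

**Theorem 3.** *Let $\varrho_*>1$. Then ${\rm SINR}\to0$ in probability for every user, even if the projected channel is known.*

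The proof is in Appendices D and E. It shows that every dyadic range of eigenvalues around $\lambda_*$ would contribute a fixed amount of leakage, so the total cannot be finite. This is a non-perturbative version of the logarithmic divergence behind Anderson's orthogonality catastrophe, cf. [12].

### D. The Jump

**Corollary 1.** *Let $I_k=I$, and fix $a$, $b$ and $L$. There is $\beta_*\in(0,1)$ such that the limiting SINR is zero for $I/P>\beta_*$. For $I/P<\beta_*$, it is given by (11) with*
$$
\gamma\ge2\Big(\frac{I^2}{LP^2}\Big)^{1/3}. \tag{14}
$$
*Thus the limiting SINR is discontinuous at $\beta_*$ for $\tau=\infty$, and also whenever $8\tau^3\beta_*^2>L$.*

*Proof.* The infimum $\varrho_*$ is attained and increases strictly with $I$. It tends to $\max\{a,b\}<1$ as $I\to0$ and to infinity as $I\to P$. This defines $\beta_*$. Differentiation shows that both $\varphi$ and $\chi$ increase wherever $(P-\omega)^3/(\omega-I)^3<P/(LI)$. So the minimizer of $\varrho$ satisfies the reverse inequality. Insert it into (12) and use $P+\omega>2\omega$. ∎

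## V. Numerical Results

The loads of the bit error rate experiment in [3] with $T=3$, $R=300$, $C=1000$ and $L=2$ are $a=0.01$ and $b=0.003$. The two approximations in [3] put the threshold at $I/P=0.61$ and $0.78$. From (6), we get $\varrho(0.84P)\approx0.988$ at $I/P=0.68$, and $\varrho_*\approx1.03$ at $I/P=0.685$. So $\beta_*$ lies between these two ratios. Theorems 1–3 give the following ranges for the limiting SINR.

| | $I/P=0.68$ | $I/P=0.685$ |
|---|---|---|
| known projected channel | 1.48 to 5.41 | 0 |
| $\tau=10$ | 1.25 to 4.83 | 0 |
| $\tau=1$ | 0.24 to 2.21 | 0 |

These are limits for $T\to\infty$. At $T=3$, the transition is smoothed out.

Separation alone does not guarantee a useful receiver. Take $a=b=10^{-3}$, $L=170$ and $I=P/2$. Then $\varrho(0.9P)<0.94$, but (13) gives $\gamma<0.97$. The bulks are separated, yet the limit (11) is zero for $\tau=1$.

## VI. Summary and Conclusions

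For zero-forcing with a known projected channel in the Gaussian large-system model, bulk separation is exactly the boundary between positive and vanishing SINR. The SINR jumps there, so a loss of power margin is not announced by a gradual decay to zero. Contaminated pilots add one further condition, $\tau\gamma>1$.

We have not treated the critical case $\varrho_*=1$, the width of the transition at finite $T$, or non-Gaussian data. Theorem 3 makes no statement about regularized detectors or about receivers that keep more than $T$ singular vectors.

## Appendix A: Eigenvalue Distribution

Since $\|\mathbf W\|\to0$, we may drop the noise. For a measure $m$, write $\psi_m(z)=\int t(z-t)^{-1}{\rm d}m(t)$. Let $\mu_1$ be the limiting eigenvalue counting measure of $\mathbf D^{1/2}\mathbf G^\dagger\mathbf G\mathbf D^{1/2}$, divided by $T$. We use three known facts.

1. The Marchenko–Pastur equation [11, Thm. 1.1], applied twice, gives for each $z\in\mathbb C^+$ points $z_1,\omega\in\mathbb C^+$ with
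$$
z_1=\omega(1+a\psi),\quad z=z_1(1+b\psi),\quad \psi=\psi_\nu(\omega)=\psi_{\mu_1}(z_1)=\psi_\mu(z). \tag{15}
$$
2. The function $\psi_\mu$ extends continuously to $(0,\infty)$. The density $-\Im\psi_\mu(\lambda)/(\pi\lambda)$ is analytic where it is positive [13].
3. Consider either map $\omega\mapsto z_1$ or $z_1\mapsto z$. Suppose it has positive derivative at a positive point that stays away from the population eigenvalues. Then the corresponding relations in (15) extend to that point [13]. Almost surely for large $T$, a neighborhood of its image contains no sample eigenvalue. The numbers of eigenvalues above the point and above its image agree [14].

Inserting $\psi_\nu(\omega)=\chi\bar\omega/|\omega|-\varphi$ into (15) gives, for all non-real $\omega$,
$$
\Im z_1=(1-a\varphi)\,\Im\omega,\qquad \Im z=\big[(1-a\varphi)(1-b\varphi)-ab\chi^2\big]\Im\omega. \tag{16}
$$
Both factors are positive if and only if $\varrho(\omega)<1$. For $\omega\in(I_+,P)$, they are the derivatives $z_1'(\omega)$ and $z'(\omega)$, and $z_1=\omega(1-a\varphi+a\chi)$. Hence, if $\varrho(\omega)<1$, Fact 3 applies twice. The point $z(\omega)$ lies in a gap with exactly $T$ eigenvalues above it. This proves the first claim.

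Now let $\mu((\lambda_*,\infty))=1$, and suppose that the density vanishes at $\lambda_*$. We show that $\varrho_*\le1$. As $z\to\lambda_*$, $\psi$ tends to a real number $\psi_*$. If $1+b\psi_*\le0$, then $z_1$ tends to a negative number or to infinity. This forces $\psi_*\in[-L-1,0]$, which contradicts (2). So $1+b\psi_*>0$, and likewise $1+a\psi_*>0$. Thus $\omega\to\omega_*>0$.

By (16) and Fatou's lemma, $\varrho(\omega_*)\le1$. In particular, $\omega_*$ is not an atom of $\nu$. On $\mathbb C^+$ we have
$$
\int\log\Big(1-\frac\lambda z\Big){\rm d}\mu=\int\log\Big(1-\frac t\omega\Big){\rm d}\nu+2\psi-\frac{\log(1+a\psi)}a-\frac{\log(1+b\psi)}b,
$$
because both sides vanish at infinity and have differential $\psi\,{\rm d}z/z$. Taking imaginary parts as $z\to\lambda_*$ gives $\nu((\omega_*,\infty))=1$, that is, $I_+\le\omega_*<P$. Hence $\varrho_*\le1$, using monotone convergence if $\omega_*=I_+$. ∎

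## Appendix B: The Projected Channel for Separated Bulks

We prove the assertions of Theorem 1 on (9) and on $\mathbf S^\dagger\mathbf H$. We also prove that, almost surely,
$$
\frac1T{\rm tr}\,\mathbf B\mathbf B^\dagger\to\frac1\gamma,\qquad \mathbf B=(\mathbf S^\dagger\mathbf H)^{-1}\mathbf S^\dagger\mathbf H_{\rm I}. \tag{17}
$$
Take $\omega=1$, write $\varrho=\varrho(1)<1$, and let $(d_1,d_2)^{\rm T}$ be a positive eigenvector of (6).

### 1) The limit operators

Realize $\mathbf G$ and $\mathbf X^\dagger$ as scaled off-diagonal blocks of one GUE matrix of size $R+C+K$. The three block projections and $\mathbf D$ generate, in the limit, a commutative algebra $\mathcal D$ with trace $\vartheta$. By [15], normalized traces and operator norms of all polynomials in these matrices converge almost surely. The limits are those of the same polynomials in $\mathcal D$ and a free semicircular element.

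We use the Fock representation [16]. On $\bigoplus_{n\ge1}L^2(\mathcal D)^{\otimes n}$, the algebra $\mathcal D$ acts on the first factor. The semicircular element is $l+l^\dagger$, where $l\eta=1\otimes\eta$. Thus $l^\dagger dl=\vartheta(d)$ for $d\in\mathcal D$, and $l^\dagger$ vanishes on the first summand.

Let $\mathcal H_R,\mathcal H_C,\mathcal H_K$ be the ranges of the block projections. Taking scaled blocks of $l$, the limits of $\mathbf G$ and $\mathbf X^\dagger$ are
$$
G=g+g'^\dagger,\qquad X^\dagger=x+x'^\dagger.
$$
Here $g:\mathcal H_K\to\mathcal H_R$ and $x:\mathcal H_K\to\mathcal H_C$ are isometries. Let $\Pi=1_{\{P\}}(D)$, and let $\xi$ be $\Pi\in L^2(\mathcal D)$ scaled to unit norm. Normalized traces over the users of interest converge to $\langle\xi,\cdot\,\xi\rangle$. For continuous $f$,
$$
\begin{gathered}
g'^\dagger f(D)g'=a\!\int\! f\,{\rm d}\nu,\qquad x'^\dagger f(D)x'=b\!\int\! f\,{\rm d}\nu,\\
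g'^\dagger f(D)x'=0,\qquad g'^\dagger f(D)\xi=0,\qquad x'^\dagger f(D)\xi=0.
\end{gathered}\tag{18}
$$
The same relations hold on the tensor products with $\ell^2$ when $f$ takes values in operators on $\ell^2$.

Let $Y=GD^{1/2}X$, and let $E$ be the spectral projection of $YY^\dagger$ above $z(1)$. By Appendix A, $\mathbf S\mathbf S^\dagger$ is eventually a fixed continuous function of $\mathbf Y\mathbf Y^\dagger$. So the convergence of traces and norms extends to polynomials containing $\mathbf S\mathbf S^\dagger$, whose limit is $E$.

### 2) An a priori estimate

Put $\Psi=\int\Psi_t\,{\rm d}\nu$ and $\mathsf A=(1+b\Psi)(1+a\Psi)-\mathsf Z^\dagger\otimes YY^\dagger$. We claim that, for some constant $c$, all sequences $u=(u_0,u_1,\dots)\in\ell^2\otimes{\rm ran}\,E$ satisfy
$$
\|u\|\le c\,\big(\|\Pi G^\dagger u_0\|+\|\mathsf Au\|\big). \tag{19}
$$
The proof separates creation from annihilation operators, a device used for norms of free operators in [17].

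From (8), $\Gamma_t=t(1+\Psi_t)$ and $\|\Psi_t\|\le\|\Gamma_t\|\le t/|1-t|$. The $\ell^2$ solutions of $(1/t-\mathsf Z^\dagger)p=f$ are $p=\Gamma_tf$ for $t<1$, and $p=\Gamma_Pf+\mathsf s\,p_0$ for $t=P$.

Let $Y^+=Y^\dagger(YY^\dagger)^{-1}E$, $v=(1+a\Psi)Y^+u$ and $\epsilon=Y^+\mathsf Au$. Let $p=D^{1/2}G^\dagger u$ and $q=D^{1/2}Xv$. Then
$$
Gq=(1+a\Psi)u,\qquad X^\dagger\mathsf Z^\dagger p=(1+b\Psi)v-\epsilon. \tag{20}
$$
Set $J={\rm diag}(g,x)$, $J'={\rm diag}(g',x')$, $w=(u,v)$, and
$$
\tilde w=w-J(q,\mathsf Z^\dagger p),\qquad (f_1,f_2)=J^\dagger\tilde w+J'w.
$$
The definitions of $p$ and $q$ now read $D^{-1/2}p=q+f_1$ and $D^{-1/2}q=\mathsf Z^\dagger p+f_2$. Eliminating $q$ and writing $r=\mathsf s\otimes\Pi p_0$, we obtain
$$
p=\Gamma_D(D^{-1/2}f_1+f_2)+r \tag{21}
$$
and
$$
\begin{bmatrix}q\\ \mathsf Z^\dagger p\end{bmatrix}=\mathsf M\begin{bmatrix}f_1\\f_2\end{bmatrix}+\hat r,\qquad
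\mathsf M=\begin{bmatrix}\Psi_D&D^{-1/2}\Gamma_D\\ D^{-1/2}\Psi_D&\Psi_D\end{bmatrix},\quad
\hat r=\begin{bmatrix}P^{-1/2}r\\ P^{-1}r\end{bmatrix}. \tag{22}
$$
By (18), $J'^\dagger\mathsf MJ'={\rm diag}(a\Psi,b\Psi)$. This cancels the terms with $\Psi$ in (20) and leaves
$$
\begin{aligned}
(1-J'^\dagger\mathsf MJ^\dagger)\tilde w&=J'^\dagger\hat r+(0,\epsilon),\\
(1-J\mathsf MJ')w&=(1+J\mathsf MJ^\dagger)\tilde w+J\hat r.
\end{aligned}\tag{23}
$$

Let $\Delta={\rm diag}(d_1,d_2)$. By (18), both $J'^\dagger\mathsf M\Delta\mathsf M^\dagger J'$ and $J'^\dagger\mathsf M^\dagger\Delta\mathsf MJ'$ are block diagonal. By the norm bounds on $\Gamma_t$ and $\Psi_t$, both are at most
$$
{\rm diag}\big(a\varphi d_1+a\chi d_2,\ b\chi d_1+b\varphi d_2\big)=\varrho\Delta.
$$
Since $J^\dagger\Delta J=\Delta$, the operators $J'^\dagger\mathsf MJ^\dagger$ and $J\mathsf MJ'$ are each similar to an operator of norm at most $\sqrt\varrho<1$. Both left-hand operators in (23) are therefore invertible, and (19) follows.

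### 3) Every vector of the signal space starts a null sequence

For $\lambda>z(1)$ in the spectrum of $YY^\dagger$, let $\mathsf A_\lambda=(1+b\Psi)(1+a\Psi)-\lambda\mathsf Z^\dagger$. The operator $\Psi_t$ is Toeplitz with symbol $t/(\zeta-t)$ on $|\zeta|=1$. Hence $\mathsf A_\lambda\mathsf Z$ is a compact perturbation of the Toeplitz operator with symbol $z(\zeta)-\lambda$. If the symbol has no zero, this operator is Fredholm and its index is minus the winding number [18].

On the unit circle, $\varrho(\zeta)\le\varrho<1$. By (16), $z(\zeta)$ is therefore real only at $\zeta=\pm1$, and $z(-1)<0$ by (2). So the curve $z(\zeta)$ avoids $[\lambda,\infty)$, and the index is zero.

Suppose that $\mathsf A_\lambda k=0$ and $k_0=0$. Apply (19) to $k\otimes\eta_n$, where $\eta_n\in{\rm ran}\,E$ are unit vectors with $(YY^\dagger-\lambda)\eta_n\to0$. This gives $k=0$. Thus $\mathsf A_\lambda\mathsf Z$ is injective, and hence invertible.

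The sequence $k(\lambda)=\mathsf s_0-\mathsf Z(\mathsf A_\lambda\mathsf Z)^{-1}\mathsf A_\lambda\mathsf s_0$ is continuous in $\lambda$, starts with $1$, and is annihilated by $\mathsf A_\lambda$. For any $u_0\in{\rm ran}\,E$, the sequence $u=k(YY^\dagger)u_0$ therefore starts with $u_0$ and satisfies $\mathsf Au=0$. Now (19) gives
$$
\|u_0\|\le c\,\|\Pi G^\dagger u_0\|.
$$
By convergence of norms, the least singular value of the square matrix $\mathbf S^\dagger\mathbf H$ stays bounded away from zero. Passing back to the limit, $\Pi G^\dagger EG\Pi$ is invertible on ${\rm ran}\,\Pi$.

### 4) The leakage

Choose $u_0=EG\Pi(\Pi G^\dagger EG\Pi)^{-1}\xi$, and extend it to $u$ as above. The limit in (17) equals $\|(1-\Pi)p_0\|^2/P$.

Here $r=\sqrt P\,\mathsf s\otimes\xi$ and $\epsilon=0$. So (18) and (23) give $\tilde w=0$. Consequently,
$$
u=gq,\qquad v=x\mathsf Z^\dagger p,\qquad (f_1,f_2)=(g'u,x'v).
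$$
Let $\mathsf U$ and $\mathsf V$ be the Gram matrices of the sequences $u$ and $v$. Since $g$ and $x$ are isometries, they are also the Gram matrices of $q$ and $\mathsf Z^\dagger p$. By (18), the contributions of $g'u$, $x'v$ and $\xi$ to (22) are mutually orthogonal. Taking Gram matrices in (22) thus gives (9). Since $(\Gamma_tf)_0=t\,\mathsf s_t^\dagger f$ for $t<1$, the same calculation in (21) gives (10), and hence (17).

Finally, the linear part of (9) preserves positivity. On positive pairs, it multiplies $d_1{\rm tr}\,\mathsf U+d_2{\rm tr}\,\mathsf V$ by at most $\varrho$. Splitting Hermitian pairs into positive and negative parts shows that it is a contraction in the weighted trace norm. ∎

## Appendix C: Bounds on the Leakage

Keep $\omega=1$. For $t<1$ and $y=\Gamma_tf$, we have $tf=y-t\mathsf Z^\dagger y$. Use $2\Re\langle y,\mathsf Z^\dagger y\rangle\le\|y\|^2+\|\mathsf Z^\dagger y\|^2$ and $\|y\|^2=\|\mathsf Z^\dagger y\|^2+|y_0|^2$. This sharpens the norm bounds by a boundary term:
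$$
\frac{t^2\|f\|^2}{(1-t)^2}\ \ge\ \|\Psi_tf\|^2+\frac{|y_0|^2}{1-t}=\|\Gamma_tf\|^2+\frac{t|y_0|^2}{1-t}. \tag{24}
$$
Take traces in (9) with weights $d_1$ and $d_2$. Apply (24) to the eigenvectors of $\mathsf U$ and $\mathsf V$ for $t<1$, and the plain norm bounds for $t=P$. With $j_1=at\,\mathsf s_t^\dagger\mathsf U\mathsf s_t$ and $j_2=bt^2\mathsf s_t^\dagger\mathsf V\mathsf s_t$, we get
$$
(1-\varrho)(d_1{\rm tr}\,\mathsf U+d_2{\rm tr}\,\mathsf V)+L\!\int\!\frac{(td_1+d_2)j_1+(d_1+d_2)j_2}{1-t}\,{\rm dP}_I\le\frac{P(Pd_1+d_2)}{P^2-1}.
$$
Drop the first term, whose coefficient vanishes at the threshold. By (10),
$$
\frac1\gamma\le\frac{1-I_-}{P^2-1}\cdot\frac{Pd_1+d_2}{I_-d_1+d_2}\le\frac{P(1-I_-)}{I_-(P^2-1)}.
$$
Restoring the units gives the first bound in (12). The second follows because $\max\{a,b\}\varphi<1$ implies $P-\omega>P\sqrt{\max\{a,b\}}$.

For (13), iterate (9) from zero with the atom at $P$ deleted from $\nu$. This can only decrease $\mathsf U$ and $\mathsf V$. For $t<1$, we have $\Gamma_t\mathsf s=P\Psi_t\mathsf s=\frac{tP}{P-t}\mathsf s$. So the iterates converge to $(\kappa_1\mathsf s\mathsf s^\dagger,\kappa_2\mathsf s\mathsf s^\dagger/P)$, where
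$$
\kappa_1=1+a\varphi_0\kappa_1+b\chi_0\kappa_2,\qquad \kappa_2=1+a\chi_0\kappa_1+b\varphi_0\kappa_2.
$$
This system has positive determinant, since $\varphi_0\le\varphi$ and $\chi_0\le\chi$. As $\mathsf s_t^\dagger\mathsf s=P/(P-t)$, (10) gives $1/\gamma\ge\kappa_2-1$, which is (13). ∎

## Appendix D: The Projected Channel for Merged Bulks

Let $\varrho_*>1$ and $r_T(\varepsilon)=T^{-1}{\rm tr}(\hat{\mathbf H}^\dagger\mathbf S\mathbf S^\dagger\hat{\mathbf H}+\varepsilon)^{-1}$. We show that $r_T(\varepsilon)$ has a deterministic limit $r(\varepsilon)$ in probability, and that
$$
\varepsilon\,r(\varepsilon)\to0,\qquad r(\varepsilon)\to\infty\qquad(\varepsilon\downarrow0). \tag{25}
$$

Since $\mu$ has a positive continuous density at $\lambda_*$, the projector $\mathbf S\mathbf S^\dagger$ is approximated arbitrarily well by polynomials in $\mathbf Y\mathbf Y^\dagger$, in the norm $T^{-1/2}\|\cdot\|_F$. Asymptotic freeness of rectangular matrices [19] then gives the limit. It does not depend on $\mathbf W$ or $\mathbf N$, so we set both to zero.

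Pass to a subsequence on which convergence is almost sure, and condition on $\mathbf G$ and $\boldsymbol\Theta$. Below, $c$ and $c'$ denote positive constants independent of $T$, $\varepsilon$ and $\delta$.

### 1) Two identities

Restrict all matrices to the $K$-dimensional range of $\mathbf G$. There, $\boldsymbol\Sigma=\mathbf G\mathbf D\mathbf G^\dagger$ and $\hat{\mathbf H}$ have singular values in $[c',c]$, by (2). The matrix $\mathbf Y\mathbf Y^\dagger=\mathbf U\boldsymbol\Lambda\mathbf U^\dagger$ is Wishart. Given $\boldsymbol\Lambda$, the density of $\mathbf U$ with respect to Haar measure is proportional to $\exp(-C\,{\rm tr}\,\boldsymbol\Lambda\mathbf A)$, where $\mathbf A=\mathbf U^\dagger\boldsymbol\Sigma^{-1}\mathbf U$.

Let $\partial$ be the complexified invariant derivative along the matrix unit $\mathbf E_{ij}$. It acts on matrices of the form $\mathbf U^\dagger(\cdot)\mathbf U$ as the commutator $[\,\cdot\,,\mathbf E_{ij}]$. Integration by parts gives, for smooth $F$,
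$$
\mathsf E[\partial F\,|\,\boldsymbol\Lambda]=-C(\lambda_i-\lambda_j)\,\mathsf E[FA_{ji}\,|\,\boldsymbol\Lambda].
$$
For $F=A_{ij}$, this reads
$$
\mathsf E[A_{jj}-A_{ii}\,|\,\boldsymbol\Lambda]=C(\lambda_i-\lambda_j)\,\mathsf E\big[|A_{ij}|^2\,\big|\,\boldsymbol\Lambda\big]. \tag{26}
$$

Split $\mathbf U^\dagger\hat{\mathbf H}$ into its first $T$ rows $\mathbf H_0$ and the remaining rows $\mathbf H_1$. Put $\mathbf Q_{mn}=\mathbf H_m\mathbf H_n^\dagger$ and
$$
\mathbf J=(\mathbf Q_{00}+\varepsilon)^{-1},\qquad \mathbf F=\mathbf J\mathbf Q_{01},\qquad \mathbf M=\mathbf H_1(\mathbf H_0^\dagger\mathbf H_0+\varepsilon)^{-1}\mathbf H_1^\dagger.
$$
For $i\le T<j$, we have $\partial\mathbf Q_{00}=-\mathbf E_{ij}\mathbf Q_{10}$ and $\partial\mathbf Q_{01}=\mathbf Q_{00}\mathbf E_{ij}-\mathbf E_{ij}\mathbf Q_{11}$. Also, $\mathbf Q_{11}-\mathbf Q_{10}\mathbf J\mathbf Q_{01}=\varepsilon\mathbf M$. The choice $F=F_{ij}$ therefore gives
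$$
\mathsf E[1-\varepsilon J_{ii}(1+M_{jj})\,|\,\boldsymbol\Lambda]=-C(\lambda_i-\lambda_j)\,\mathsf E[F_{ij}A_{ji}\,|\,\boldsymbol\Lambda]. \tag{27}
$$
Using $\mathbf H_1^\dagger\mathbf H_1=\hat{\mathbf H}^\dagger\hat{\mathbf H}-\mathbf H_0^\dagger\mathbf H_0$, we also have
$$
{\rm tr}\,\mathbf J=Tr_T,\qquad (c'r_T-1)T\le{\rm tr}\,\mathbf M\le cTr_T,\qquad \|\mathbf F\|_F^2\le cTr_T\le\frac{cT}\varepsilon. \tag{28}
$$

Sum (27) over all $i\le T<j$. The Cauchy–Schwarz inequality and (28) give $\varepsilon r(c'r-1)\le c(1+\varepsilon^{-1/2})$. Hence $r=O(\varepsilon^{-3/4})$, which proves the first part of (25).

### 2) Dyadic windows

By [11, Thm. 1.5], $T^{-1}\sum_iA_{ii}\delta_{\lambda_i}$ converges almost surely to $\theta\,{\rm d}\mu$, where
$$
\theta(\lambda)=\frac{1+b(L+1)+2b\,\Re\psi_\mu(\lambda)}\lambda.
$$
Near $\lambda_*$, the density is positive and analytic, so $\theta$ is Lipschitz there.

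For small $\delta$, take a continuous $f$ with values in $[0,1]$ that equals $1$ on $\lambda_*+[2\delta,3\delta]$ and vanishes outside $\lambda_*+(\delta,4\delta)$. Let $w_{ij}=f(\lambda_i)f(2\lambda_*-\lambda_j)$. Whenever $w_{ij}\ne0$, we have $2\delta\le\lambda_i-\lambda_j\le8\delta$.

Sum (26) with weights $w_{ij}$ and take expectations. For large $T$, the left side is at most $c\delta^3T^2$. Thus
$$
\mathsf E\sum_{i,j}w_{ij}|A_{ij}|^2\le c\,\delta^2T.
$$
Next sum (27) with the same weights over $i\le T<j$. For large $T$, the expected sum of these weights is at least $c'\delta^2T^2$. The Cauchy–Schwarz inequality and (28) give
$$
c'\delta^2\le c\,\varepsilon r(1+r)+c\,\delta^2\liminf_{T\to\infty}\Big(\frac1T\,\mathsf E\!\!\sum_{i\le T<j}\!w_{ij}|F_{ij}|^2\Big)^{1/2}. \tag{29}
$$

Suppose that $r(0+)<\infty$. Fix $n$ and consider $\delta=4^{-m}\delta_0$ for $m=1,\dots,n$, with $\delta_0$ small. For small enough $\varepsilon$, the first term on the right of (29) is below $c'\delta^2/2$ for all these $\delta$. Each window then contributes at least a fixed positive constant to $\mathsf E\|\mathbf F\|_F^2/T$. The windows are disjoint, so (28) gives $n\le c\,r(0+)$. As $n$ is arbitrary, this is a contradiction, and (25) is proved. ∎

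## Appendix E: The Detector

Take $k=1$, and let $\mathbf e_1$ be the first unit vector. For unitary $\mathbf V_0$ and $\mathbf V_1$, substitute $\mathbf H\to\mathbf H\mathbf V_0$ and $(\boldsymbol\Theta,\mathbf N)\to(\boldsymbol\Theta\mathbf V_1,\mathbf N\mathbf V_1)$, and rotate the data of interest by $\mathbf V_0^\dagger$. This preserves $\mathbf Y$ and the joint law.

Taking $\mathbf V_0=\mathbf V_1$ shows that the matrices whose $(1,1)$ entries appear below have conjugation-invariant laws. For a bounded matrix of this kind, that entry differs from the normalized trace by a quantity tending to zero in probability.

We also need a deterministic estimate. Let $\mathbf M$ be any invertible matrix, and let $\mathbf y=\mathbf e_1^\dagger\mathbf M^{-1}$. From
$$
\mathbf M^{-1}=(\mathbf M^\dagger\mathbf M+\varepsilon)^{-1}\mathbf M^\dagger+\varepsilon\mathbf M^{-1}(\mathbf M\mathbf M^\dagger+\varepsilon)^{-1}
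$$
we get, for any $\mathbf M_0$,
$$
\frac{|\mathbf y\mathbf M_0\mathbf e_1|}{\|\mathbf y\|}\le\frac{\big|[(\mathbf M^\dagger\mathbf M+\varepsilon)^{-1}\mathbf M^\dagger\mathbf M_0]_{11}\big|}{\|\mathbf y\|}+\big\|\varepsilon(\mathbf M\mathbf M^\dagger+\varepsilon)^{-1}\mathbf M_0\mathbf e_1\big\|. \tag{30}
$$
Furthermore, $\|\mathbf y\|^2\ge[(\mathbf M^\dagger\mathbf M+\varepsilon)^{-1}]_{11}$ for every $\varepsilon>0$.

### 1) Merged bulks

Take $\mathbf M=\mathbf S^\dagger\hat{\mathbf H}$ and $\mathbf M_0=\mathbf S^\dagger\mathbf H$, so that $\mathbf c^\dagger=\mathbf y\mathbf S^\dagger$. By (25), $\|\mathbf y\|\to\infty$ in probability. For fixed $\varepsilon$, the first term in (30) thus vanishes. The square of the second is asymptotically at most $c\,\varepsilon r(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $|\mathbf c^\dagger\mathbf h_1|/\|\mathbf c\|\to0$.

On the other hand, $\mathbf c$ lies in the range of $\mathbf S$, so
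$$
\big\|\mathbf c^\dagger[\mathbf H|\mathbf H_{\rm I}]\big\|\ge\frac{\sqrt{\lambda_T}-\|\mathbf W\|}{\|\mathbf X\|}\,\|\mathbf c\|\ge c'\|\mathbf c\|.
$$
Theorem 3 follows. ∎

### 2) Separated bulks

Write $\mathbf S^\dagger\hat{\mathbf H}=\mathbf S^\dagger\mathbf H(\mathbf I+\boldsymbol\Xi)$, where $\boldsymbol\Xi=\mathbf B\boldsymbol\Theta+(\mathbf S^\dagger\mathbf H)^{-1}\mathbf S^\dagger\mathbf N$. By Appendix B, $\mathbf B$ and $\boldsymbol\Xi$ are bounded. Since $\boldsymbol\Theta$ is invariant and independent of $\mathbf B$, (17) gives
$$
\frac1T{\rm tr}\,\boldsymbol\Xi\boldsymbol\Xi^\dagger\to\sigma^2=\frac1{\tau\gamma}.
$$
The pair $(\boldsymbol\Xi,\mathbf B)$ has the law of $(\mathbf V_0^\dagger\boldsymbol\Xi\mathbf V_1,\mathbf V_0^\dagger\mathbf B)$. With $\mathbf y=\mathbf e_1^\dagger(\mathbf I+\boldsymbol\Xi)^{-1}$,
$$
{\rm SINR}=\frac{|y_1|^2}{\|\mathbf y\|^2-|y_1|^2+\|\mathbf y\mathbf B\|^2+O(\|\mathbf y\|^2/R)}. \tag{31}
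$$

*Case $\sigma<1$.* We use [20, Thm. 1]. Conditionally on the singular values, and for $m^6\le T$,
$$
\mathsf E\|\boldsymbol\Xi^m\|_F^2\le cTm^2\Big(\frac{\|\boldsymbol\Xi\|_F^2+m\|\boldsymbol\Xi\|^2}T\Big)^m.
$$
Let $m_0=\lceil\log^2T\rceil$ and $\sigma^2<\theta_0<1$. On an event of probability tending to one, this gives $\mathsf E\|\mathbf e_1^\dagger\boldsymbol\Xi^m\|^2\le cm^2\theta_0^m$ for $1\le m\le m_0$. It also gives $\|\boldsymbol\Xi^{m_0}\|\to0$ in probability. So $\mathbf y$ is approximated arbitrarily well in probability by fixed partial sums of $\sum_m\mathbf e_1^\dagger(-\boldsymbol\Xi)^m$.

Take $\mathbf V_0$ and $\mathbf V_1$ independent and Haar. Asymptotic freeness of $\mathbf V_1\mathbf V_0^\dagger$ gives, for $\mathbf Q\in\{\mathbf I,\mathbf B\mathbf B^\dagger\}$,
$$
[\boldsymbol\Xi^m\mathbf Q\,\boldsymbol\Xi^{\dagger n}]_{11}\to\delta_{mn}\,\sigma^{2m}\lim\frac{{\rm tr}\,\mathbf Q}T.
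$$
Hence $y_1\to1$, $\|\mathbf y\|^2\to1/(1-\sigma^2)$ and $\|\mathbf y\mathbf B\|^2\to1/(\gamma(1-\sigma^2))$. By (31),
$$
{\rm SINR}\to\frac{1-\sigma^2}{\sigma^2+1/\gamma}=\frac{\tau\gamma-1}{\tau+1}.
$$

*Case $\sigma\ge1$.* By Appendix B and [19], $\boldsymbol\Xi$ converges in $*$-distribution. The limit is R-diagonal by bi-unitary invariance. Its Hermitian dilation is therefore free from the dilation of $1$ over the diagonal $2\times2$ matrices [21]. Polynomials in either dilation have scalar diagonal expectation, so the two dilations are free over $\mathbb C$ as well.

Take $\mathbf M=\mathbf I+\boldsymbol\Xi$, $\mathbf M_0=\mathbf I$ and $\varepsilon=\eta^2$ in (30). Let $r$ and $s$ be the limiting normalized traces of $(\mathbf M^\dagger\mathbf M+\varepsilon)^{-1}$ and $(\mathbf M^\dagger\mathbf M+\varepsilon)^{-1}\mathbf M^\dagger$. The latter is real, since the law of $\boldsymbol\Xi$ is invariant under complex conjugation.

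Let $\rho$ be the limiting singular value law of $\boldsymbol\Xi$. Subordination for free sums [22], at the point ${\rm j}\eta$, gives $\omega_1,\omega_2>0$ with
$$
s=\frac1{1+\omega_1^2},\qquad \eta r=\frac{\omega_1}{1+\omega_1^2}=\int\frac{\omega_2\,{\rm d}\rho(t)}{t^2+\omega_2^2}=\frac1{\omega_1+\omega_2-\eta}.
$$
Thus $s^2/r\le\eta/\omega_1$ and $\varepsilon r\le\eta/2$. By (30), $|y_1|/\|\mathbf y\|$ is asymptotically at most $\sqrt{\eta/\omega_1}+\sqrt{\eta/2}$.

It remains to show that $\eta/\omega_1\to0$ as $\eta\downarrow0$. Otherwise, $\omega_1=O(\eta)$ along a sequence, and $\omega_2=\eta+1/\omega_1\to\infty$. Expanding the integral gives $\omega_1-\eta=(\sigma^2+o(1))/\omega_2$. Then $\eta/\omega_1\to1-\sigma^2\le0$, a contradiction. So ${\rm SINR}\to0$ by (31), which completes the proof of Theorem 1. ∎
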